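# A Sharp Threshold for Recovering a Ranking from Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Conitzer extended Condorcet's noise model to partial orders. Given a correct ranking, a voter independently orders each pair of alternatives correctly, orders it incorrectly, or leaves it incomparable. Their model permits intransitive votes. In this paper, we condition on transitivity, so that every vote is a partial order, and determine how many votes are needed to recover the correct ranking of $m$ alternatives. We assume that the three probabilities are fixed and positive, and that the correct comparison is the most likely. Let $q$ be the probability of an incomparability divided by that of a correct comparison. If $q(1+q)^2\le 1$, then $\Theta(\log m)$ votes are necessary and sufficient. Otherwise, the answer is $e^{\Theta(m)}$, unless $q$ belongs to an explicit sequence of exceptional values, where it is $\Theta(m\log m)$. The maximum likelihood rule, an extension of Kemeny's rule, attains all three bounds. The cause is a phase transition: up to the threshold a vote is nearly a linear order, and beyond it a vote collapses into boundedly many layers.

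## 1 Introduction

The maximum likelihood approach treats votes as noisy observations of a correct outcome. In Condorcet's model [4], a voter compares each pair of alternatives independently, and the maximum likelihood estimator (MLE) is Kemeny's rule [16]. Such a voter may produce cycles. Conditioning on their absence gives Mallows' model [12], and this changes little. The MLE stays the same, alternatives tend to stay near their correct positions [2], and $\Theta(\log m)$ votes recover the ranking of $m$ alternatives [3].

Xia and Conitzer [15] brought this approach to partial orders by adding a third possibility for each pair, incomparability. One of their *pairwise-independent models* yields an extension of Kemeny's rule, which they used to rank Ph.D. applicants. They also allowed intransitive votes, since the resulting rule can still be applied to transitive ones. This settles which rule to use, but not whether the rule finds the truth when the votes really are partial orders. Later work on learning from partial information, for example [6; 10; 17], obtains votes by restricting or coarsening linear orders, which leads to different distributions.

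In this paper, we answer the question for the model of Xia and Conitzer conditioned on transitivity. Without conditioning, $\Theta(\log m)$ votes suffice for all fixed parameters. With conditioning, the MLE is unchanged, but there is a threshold $q^*\approx 0.4656$ for the odds $q$ of an incomparability against a correct comparison. Up to and including the threshold, $\Theta(\log m)$ votes still suffice. Above it, outside a sequence of exceptional values, no rule can even find the best alternative from subexponentially many votes. The reason is that almost every voter splits the alternatives into nearly the same few layers, and compares nothing inside a layer. At the exceptional values the layer boundaries move from voter to voter, and the ranking can again be recovered efficiently.

The closest earlier work is in combinatorics. Kleitman and Rothschild [8] proved that almost all partial orders have three layers. Dhar [5] predicted infinitely many phase transitions as the density of comparable pairs varies. Prömel, Steger and Taraz [13; 14] confirmed this, and determined the leading-order count and the layered structure at a given density. The optimization over layer sizes that locates our threshold is essentially the one in that work, and the regularity argument in Section 6 follows its approach. Those results involve no correct ranking, and estimates to within a factor $e^{o(m^2)}$ cannot decide whether a given pair is ever compared. Our contribution is the classification of the number of votes, together with the finer estimates behind it: local bounds up to and at the threshold, exact layering with exponentially small error above it, and the analysis of the exceptional values. We also use the container algorithm of Kleitman and Winston [9], a stability argument of Füredi [7], and the method of deleting a few elements from [8].

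## 2 Preliminaries

The alternatives are $1,\dots,m$, and a *vote* $W$ is a strict partial order on them. We say that $v$ is *above* $v'$ if $v\succ v'$. The words *precede*, *follow*, *distance* and *interval* refer to the numerical order. Given the correct ranking, each pair has one of three *states*: correct, reversed or incomparable. Fix positive probabilities $p_+,p_-,p_0$ for these states, with $p_+>\max(p_-,p_0)$. Let
$$\varphi=\frac{p_-}{p_+},\quad q=\frac{p_0}{p_+},\quad \alpha=\ln(1+q),\quad \beta=\ln\frac1q,\quad \tau=\frac{\varphi+q}{1+q},\quad \rho=\max(\tau,q).$$
Note that $\varphi<\tau\le\rho<1$. The three states have *weights* $1,\varphi,q$, and the weight $w(W)$ is the product over all pairs. Let $Z_m$ be the total weight of all partial orders. Drawing the states independently and conditioning on transitivity gives $\Pr[W]=w(W)/Z_m$. Votes are drawn independently from this distribution.

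Because $Z_m$ does not depend on the correct ranking, the MLE selects the rankings that minimize the total number of reversed pairs. This is the *Kemeny extension* of [15]. The *sample complexity* is the least number of votes from which some, possibly randomized, rule outputs the correct ranking with probability at least $2/3$, whatever that ranking is.

Unless stated otherwise, the correct ranking is $1\succ\dots\succ m$. Positive constants $c,C$ may change from line to line. They may depend on $\varphi,q$ and on constants fixed earlier, but never on $m$. We write $o_\eta(1)$ for a quantity that tends to $0$ with $\eta$, once the size parameter is large enough.

A *defect* is a pair that is reversed or incomparable, and $d(v)$ is the number of defects containing $v$. By transitivity, every alternative between the ends of a defect forms a defect with one of them. So the *length* of a defect $\{v,v'\}$ satisfies
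$$|v-v'|<d(v)+d(v').\tag{1}$$

A vote is *layered* by a map $\ell$ from alternatives to integers if the following hold.

- Two alternatives with $\ell(v)=\ell(v')$ are incomparable.
- If $\ell(v')=\ell(v)+1$, then $v\succ v'$ or they are incomparable.
- If $\ell(v')\ge\ell(v)+2$, then $v\succ v'$.

Every choice of states obeying these rules is a partial order. Let $a_j=|\ell^{-1}(j)|$, and let $\mathrm{inv}(\ell)$ count the pairs $v<v'$ with $\ell(v)>\ell(v')$. The total weight $w(\ell)$ of the votes layered by $\ell$ satisfies
$$w(\ell)\le e^{Q(a)+\beta m/2}\,\tau^{\mathrm{inv}(\ell)},\qquad\text{where } Q(a)=\alpha\sum_j a_ja_{j+1}-\frac\beta2\sum_j a_j^2.\tag{2}$$
Equality holds if $\ell$ is nondecreasing.

### Two Counting Principles

The *row* of an alternative lists the states of the pairs containing it. Let $E$ be an event and $T$ a set of alternatives. Suppose that, for every partial order on the other alternatives, the rows of $T$ that complete it to a member of $E$ have total weight at most $x$. Then
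$$\Pr[E]\le x\,Z_{m-|T|}/Z_m.\tag{3}$$
Placing one order above another shows $Z_{a+b}\ge Z_aZ_b$. As $Z_a\ge1$, the ratio in (3) is at most $1$.

Next, suppose that each of $O(h)$ pairs has a nonempty set of allowed states, and that at most $\eta h$ violations are permitted. The total weight is then at most $e^{o_\eta(1)h}$ times the total weight without violations. This follows by listing the violating pairs and their states.

## 3 The Number of Votes

We now state our results. Let $q^*$ be the positive root of $q(1+q)^2=1$. Thus $q\le q^*$ if and only if $\beta\ge2\alpha$.

**Definition 1** *For $q^*<q<1$, define $\theta\in(0,\pi/2)$ by $\beta=2\alpha\cos\theta$. Let $N=2\pi/\theta$ and $k=\lceil N\rceil-2$. We call $q$ exceptional if $N$ is an integer.*

The exceptional values correspond to $N=5,6,7,\dots$. They are approximately $0.716,\,0.618,\,0.570,\dots$, and they decrease to $q^*$.

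**Theorem 1** *Fix $\varphi,q\in(0,1)$, and let $m\to\infty$.*

*(a) If $q\le q^*$, the sample complexity is $\Theta(\log m)$.*

*(b) If $q>q^*$ is not exceptional, it is $e^{\Theta(m)}$. Moreover, there is $c>0$ such that, with at most $e^{cm}$ votes, every rule names the best alternative with probability $O(1/m)$ for some correct ranking.*

*(c) If $q$ is exceptional, it is $\Theta(m\log m)$.*

*The Kemeny extension attains all three upper bounds.*

Most of the work lies in describing a single vote. Let $\gamma=\min_{i<m}\Pr[i\succ i+1]$.

**Theorem 2** *Fix $\varphi,q\in(0,1)$.*

*(a) If $q\le q^*$, then $\Pr[d(i)>t]\le Ce^{-ct}$ for all $i$ and $t$, and $\gamma\ge c$.*

*(b) If $q>q^*$ and $m$ is large, then with probability at least $1-e^{-cm}$ the vote is layered by a map into $\{0,\dots,k+2\}$. If $q$ is not exceptional, this map can be taken to have exactly $k$ layers, with the first $\lfloor cm\rfloor$ alternatives all in the top layer.*

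The next two propositions connect a single vote to the sample complexity, by standard arguments.

**Proposition 1** *With $O(\gamma^{-1}\log m)$ votes, the correct ranking is the unique Kemeny ranking with probability at least $2/3$. Moreover, $\gamma\ge e^{-Cm}$.*

**Proof:** Let $i<j$, and exchange the names $i$ and $j$ in a vote with $j\succ i$. The pair $\{i,j\}$ becomes correct. For any other $z$, the number of reversed pairs among $\{i,z\}$ and $\{j,z\}$ does not increase, because $z\succ j$ implies $z\succ i$, and $i\succ z$ implies $j\succ z$. The number of incomparable pairs is unchanged. Hence $\Pr[j\succ i]\le\varphi\Pr[i\succ j]$.

If $i\succ j$ and $i\not\succ j+1$, then $j\not\succ j+1$, so exchanging $j$ and $j+1$ does not decrease the weight. Hence $\Pr[i\succ j+1]\ge\Pr[i\succ j]$, and so $\Pr[i\succ j]\ge\gamma$ for all $i<j$.

Let $Y\in\{1,0,-1\}$ be a vote's contribution to the margin of $i$ over $j$. Then $\mathbb E[\varphi^{Y/2}]\le1-\gamma(1-\sqrt\varphi)^2$. By Markov's inequality, with $n$ votes all margins are positive except with probability $m^2e^{-n\gamma(1-\sqrt\varphi)^2}$. This proves the first claim.

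Given any order on the alternatives other than $i+1$, we may insert $i+1$ directly below $i$, copying the other relations of $i$. This row has weight at least $\min(\varphi,q)^m$. Since $Z_m\le3^mZ_{m-1}$, the second claim follows. □

**Proposition 2** *Given $n$ votes, let $X$ count the pairs $\{2j-1,2j\}$ that no vote compares. For every rule, there is a correct ranking for which it succeeds with probability at most $\min\{(1+\varphi^n)^{-\lfloor m/2\rfloor},\ \mathbb E[2^{-X}]\}$.*

**Proof:** Draw the correct ranking by exchanging each of these pairs independently with probability $1/2$. The posterior is a product over the pairs. If $D_j$ is the margin on the $j$th pair, its largest value is $\prod_j(1+\varphi^{|D_j|})^{-1}$. The distribution of this quantity, and that of $X$, are the same under all of these rankings. Both bounds follow. □

**Proof of Theorem 1(a) and (b), given Theorem 2:** Part (a) and the upper bound in (b) follow from the two propositions. For the lower bound in (b), draw the correct ranking by permuting the first $t=\lfloor cm\rfloor$ alternatives uniformly. Except with probability $ne^{-cm}$, no vote compares any two of them. In that case all $t!$ rankings have the same likelihood. So every rule names the best alternative with probability at most $1/t+ne^{-cm}$. □

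We prove Theorem 2(a) in Sections 4 and 8, Theorem 2(b) in Sections 5 and 6, and Theorem 1(c) in Section 7.

## 4 Votes below the Threshold

The idea is to delete members of a locally largest near-antichain, of size $\omega$ say. Each of them pays about $q^\omega$ for being incomparable with the others. It can gain at most about $(1+q)^\omega$ from its choices above, and the same from its choices below.

Let $\Delta$ be a large integer, and let $I(z)$ be the set of alternatives within distance $3\Delta$ of $z$. A set is *sparse* if each member has fewer than $\sqrt\Delta$ members above it. Let $\omega(z)$ be the largest size of a sparse subset of $I(z)$.

A *box* of rows for $v$ is given by two disjoint sparse sets $S,S'$ and a prescribed state for every alternative outside them. In the box, each member of $S$ is above or incomparable with $v$, and each member of $S'$ is below or incomparable with $v$. A box has weight at most $(1+q)^{|S|+|S'|}$.

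**Lemma 1** *The rows that add an alternative $v$ to a given partial order on at most $7\Delta$ alternatives can be covered by $e^{o(\Delta)}$ boxes.*

**Proof:** Let $U$ and $D$ be the sets above and below $v$. Start with $A=\emptyset$ and with $S$ the whole ground set. While some member of $S$ has at least $\sqrt\Delta$ members of $S$ above it, take the first such $z$. If $z\in U$, record $z$, and move $z$ and the members of $S$ above it to $A$. Otherwise delete $z$ from $S$.

In the end, $S$ is sparse and $A\subseteq U\subseteq A\cup S$. At most $7\sqrt\Delta$ alternatives are recorded, and they determine the run. So only $e^{o(\Delta)}$ pairs $(A,S)$ arise. The complement of $D$ is also closed upwards. Hence one of $e^{o(\Delta)}$ descriptions fixes $D$ outside a sparse set $S_1$.

If $D\cap S=\emptyset$, the row lies in a box with sets $S$ and $S_1\setminus(A\cup S)$. Otherwise $|U\cap S|<\sqrt\Delta$, because all of $U$ is above every member of $D$. We then list $U\cap S$, in $e^{o(\Delta)}$ ways, and use the sets $\emptyset$ and $S_1\setminus U$. □

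Fix $\kappa\in(0,1)$ with $4^\kappa\rho<1$. For an alternative $z$ and an integer $\omega\in[\kappa\Delta,7\Delta]$, let $H(\Delta,z,\omega)$ be the following event.

- Every defect with an end within distance $2\Delta^3$ of $z$ has length at most $3\Delta$.
- We have $\omega(z)=\omega$, and $\omega(v)\le\omega$ whenever $|v-z|\le\Delta^3$.

**Lemma 2** *If $q\le q^*$ and $\Delta$ is large, then $\Pr[H(\Delta,z,\omega)]\le e^{-c\Delta}$.*

**Proof for $q<q^*$:** Let $M\subseteq I(z)$ be sparse with $|M|=\omega$. It contains at most $\omega\sqrt\Delta$ comparable pairs. So all but $o(\Delta)$ of its members are comparable with at most $\Delta^{2/3}$ other members. Let $T$ consist of $s$ such members, for a constant $s$. There are at most $e^{5\Delta}$ choices for $M$ and $T$.

Fix them and the order outside $T$, and let $v\in T$. The possible states between $v$ and $M\setminus T$ have total weight at most $q^\omega e^{o(\Delta)}$. By Lemma 1 and $\omega(v)\le\omega$, those between $v$ and $I(v)\setminus M$ have total weight at most $(1+q)^{2\omega}e^{o(\Delta)}$. The remaining pairs joining $v$ to alternatives outside $T$ are correct, and the pairs inside $T$ contribute a constant factor. By (3), the probability is at most
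$$e^{5\Delta+o(\Delta)}\big(q(1+q)^2\big)^{s\kappa\Delta}.$$
Since $q(1+q)^2<1$, a large $s$ completes the proof. □

The case $q=q^*$ is proved in Section 8.

**Proof of Theorem 2(a), given Lemma 2:** Fix $i$ and a large $t$. Let $E_t$ be the event that $d(v)>t+|v-i|^{1/10}$ for some $v$. On $E_t$, let $v_0$ maximize $d(v)-|v-i|^{1/10}$, and put $\Delta=d(v_0)$. Then $\Delta>t$ and $|v_0-i|<\Delta^{10}$. Also $d(v)\le\Delta+|v-v_0|^{1/10}$ for all $v$. By (1), every defect with an end within distance $\Delta^5$ of $v_0$ has length at most $3\Delta$.

Suppose first that $\omega(v_0)<\kappa\Delta$. Given the rest of the vote, Lemma 1 leaves at most $4^{\kappa\Delta}e^{o(\Delta)}$ rows for $v_0$. Each has weight at most $\rho^\Delta$. So for given $\Delta$ and $v_0$, this case has probability at most $e^{-c\Delta}$.

Otherwise, start at $v_0$, and repeatedly move a distance at most $\Delta^3$ to an alternative with a larger value of $\omega(\cdot)$. This stops within $7\Delta$ steps, at some $z$ for which $H(\Delta,z,\omega(z))$ holds.

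For each $\Delta$ there are polynomially many choices of $v_0$, $z$ and $\omega$. Summing over $\Delta>t$ gives $\Pr[E_t]\le Ce^{-ct}$, which proves the tail bound.

Now fix a large $t$ with $\Pr[E_t]\le1/2$. Outside $E_t$, inequality (1) shows that every defect $\{v,v'\}$ with $v\le i<v'$ has length at most $3t$. Make all pairs with $v\le i<v'$ correct. The result is a partial order with $i\succ i+1$ and no smaller weight, and the map is at most $3^{9t^2}$-to-one. Hence $\gamma\ge3^{-9t^2}/2$. □

## 5 Optimal Layer Sizes

In Sections 5–7 we assume $q>q^*$, except where local frames are discussed. A *shape* is a nonnegative sequence $x=(x_j)_{j\in\mathbb Z}$ with sum $1$. Let $F$ be the supremum of $Q$ over shapes, and call a shape *optimal* if it attains $F$. A long uniform shape shows that $F>0$. Put
$$\lambda=2F,\qquad f_j(x)=\alpha(x_{j-1}+x_{j+1})-\beta x_j.$$
Let $u$ be the shape supported on $\{1,\dots,k\}$ with
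$$u_j\ \propto\ \cos\!\big(\theta(j-\tfrac{k+1}2)\big)-\cos\!\big(\theta\tfrac{k+1}2\big),$$
and let $u'$ be its shift to $\{2,\dots,k+1\}$. Let $\mathcal O$ be the segment $[u,u']$ if $q$ is exceptional, and $\{u\}$ otherwise.

**Lemma 3** *(a) Every sequence of shapes with $Q\to F$ has a subsequence that, after translations, converges in $\ell^1$ to an optimal shape.*

*(b) The optimal shapes are the translates of the members of $\mathcal O$.*

*(c) For $y\in\mathcal O$, we have $f_j(y)\le\lambda$ for all $j$. If $q$ is not exceptional, equality holds exactly for $1\le j\le k$. If $q$ is exceptional, equality holds at least for $1\le j\le k+1$.*

**Proof:** Since $Q(x)\le\alpha\max_jx_j$, we can translate and pass to a pointwise limit of mass $s>0$. Separating a large central interval from the rest and using homogeneity gives $F\le F(s^2+(1-s)^2)$. So $s=1$, which proves (a). The same inequality shows that the support of an optimal $x$ is an interval.

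The first-order conditions give $f_j(x)\le\lambda$, with equality on the support. Suppose that the support contains $1,\dots,h$, where $h\ge2$. The vector $e_j=\sin(2\pi j/(h+1))$, $1\le j\le h$, has sum zero, and
$$Q(e)=\alpha\big(\cos\tfrac{2\pi}{h+1}-\cos\theta\big)\sum_je_j^2.$$
Optimality requires $Q(e)\le0$, that is, $h+1\le N$. So we may take the support to be exactly $\{1,\dots,h\}$, with $h+1\le N$.

Suppose $h+1<N$. Extend $x_0,\dots,x_{h+1}$ to a solution $\tilde x$ of $f_j(\tilde x)=\lambda$ on all of $\mathbb Z$. It is a constant plus a sinusoid of frequency $\theta$. From $\tilde x_0=\tilde x_{h+1}=0<\tilde x_1$ we obtain
$$\tilde x_j=r\big[\cos\!\big(\theta(j-\tfrac{h+1}2)\big)-\cos\!\big(\theta\tfrac{h+1}2\big)\big],\qquad r>0.$$
Now $f_0(x)=\lambda-\alpha\tilde x_{-1}$, so $\tilde x_{-1}\ge0$. This means $h+2\ge N$, and $\tilde x_{-1}=0$ exactly when $h+2=N$. Hence $h=k$ and $x=u$. Moreover, $f_0(u)=f_{k+1}(u)$, and this value equals $\lambda$ exactly when $q$ is exceptional.

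Suppose $h+1=N$. Then $Q(e)=0$, so $Q$ is constant on the line $x+te$. Moving in either direction until a coordinate vanishes gives two different optimal shapes with smaller support. These must be $u$ and $u'$, so $x\in[u,u']$.

In both cases $u$ is optimal. If $q$ is exceptional, every $y\in[u,u']$ has $f_j(y)=\lambda$ for $1\le j\le k+1$, and so $Q(y)=\frac12\sum_jy_jf_j(y)=F$. □

We next allow the layers to be arranged in any partial order. A *template* is a finite partial order $R$ with a probability vector $x$. Let $G_{AB}$ be $-\beta$ if $A,B\in R$ are equal or incomparable, $\alpha$ if one covers the other, and $0$ otherwise. Put $Q_R(x)=\frac12x^{\mathsf T}Gx$. For a chain, this is $Q(x)$.

Let $T$ consist of an element $v$ and some elements incomparable with $v$. Moving all the mass of $T$ to $v$ increases $Q_R$ by at least
$$\sum_{A\in T}x_A\big((Gx)_v-(Gx)_A\big)+\beta\sum_{A\succ B\text{ in }T}x_Ax_B.\tag{4}$$
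To see this, add $\beta$ to every entry of $G$, which does not affect the difference, and expand.

**Lemma 4** *Every template has $Q_R(x)\le F$. For every $\eta>0$ there is $\varepsilon>0$ with the following property. If $Q_R(x)\ge F-\varepsilon$, there is a map $\ell:R\to\{1,\dots,k+1\}$ whose class masses are within $\eta$ of a member of $\mathcal O$. Moreover, outside a set of pairs of mass $\eta$, the relation of $A$ to $B$ (equal or incomparable, covering, or above without covering) is that of $\ell(A)$ to $\ell(B)$ in the chain $1\succ2\succ\cdots$.*

**Proof:** Repeatedly choose an unprocessed pivot $v$ with the largest current value of $(Gx)_v$. Its *part* $T$ consists of $v$ and all unprocessed elements incomparable with $v$. Move the mass of $T$ to $v$, and mark $T$ as processed. The pivots form a chain. If $x'$ lists the masses of the parts in chain order, then (4) gives
$$Q_R(x)+\beta\cdot(\text{mass of comparable pairs inside parts})\le Q(x')\le F.\tag{5}$$

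Suppose that $Q_R(x)=F$ and $x$ has full support. Then $Gx$ is constant, so any element can be the first pivot. By (5), the elements incomparable with any given element form an antichain. Thus $R$ is a chain of antichains, and their masses form an optimal shape.

For the second statement, consider templates with $Q_R(x)\to F$. It suffices to find suitable maps along a subsequence. By (5) and Lemma 3, we may assume that $x'$ converges to some $y\in\mathcal O$, and the mass of comparable pairs inside parts tends to $0$.

From each part $j$ with $y_j>0$, draw two independent elements in proportion to $x$, and give each mass $y_j/2$. Treat repeated draws as incomparable copies. Evaluate the quadratic form on this sample, using the entries inherited from $G$. Its expectation tends to $F$. The inherited entries are at most those of the sample's own matrix, so the value is at most $F$. It also takes only finitely many values. Hence, with probability tending to $1$, the value is $F$ and the two matrices coincide. The sample is then a chain of antichains with optimal masses.

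With probability tending to $1$, the two draws from each part are also incomparable, and so lie in the same antichain. The first draws and the second draws therefore induce the same arrangement of the parts. They are independent and identically distributed, so one fixed arrangement has probability tending to $1$. This arrangement defines $\ell$ on the sampled parts. The other parts have vanishing total mass and can be assigned arbitrarily. □

## 6 Votes above the Threshold

We first show that a vote is approximately layered, and then remove the errors. The second step is needed again at the threshold, so we define two kinds of frame.

**Definition 2** *A frame of scale $\nu$ and accuracy $\delta$ consists of consecutive, possibly empty, intervals $L_j$, numbers $y_j$ with $\big||L_j|-y_j\nu\big|\le\delta\nu$, and a set of active alternatives.*

- *In a global frame ($q>q^*$), we have $\nu=m$, $y\in\mathcal O$ and $-1\le j\le k+3$. The intervals $L_1,\dots,L_{k+1}$ cover all alternatives, and all alternatives are active.*
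- *In a local frame ($q=q^*$), we have $|L_j|=\nu$ and $y_j=1$ for $|j|\le J$, where $J\ge12$ is a constant multiple of $4$. The members of $L_j$ with $|j|\le J/2$ are active, and we put $\lambda=0$.*

*A vote is $\delta$-mixed on the frame if, for all disjoint $X\subseteq L_j$ and $Y\subseteq L_l$ of size at least $\delta\nu$:*

*(M1) if $j<l$, some member of $X$ is above some member of $Y$;*

*(M2) if $l\le j+1$, some member of $X$ is not above some member of $Y$.*

*For a local frame, we also require that defects with an active end have length at most $J\nu/4$.*

**Lemma 5** *Let $q>q^*$. Then $Z_m/Z_{m-1}\ge e^{(\lambda-o(1))m}$. For every $\delta>0$ and large $m$, with probability at least $1-e^{-cm^2}$ the vote is $\delta$-mixed on some global frame of accuracy $\delta$.*

**Proof:** We use the regularity lemma for digraphs [1]. For every $\varepsilon>0$ there is $K$ such that every large digraph has an equipartition into $r$ parts, $1/\varepsilon\le r\le K$, in which all but $\varepsilon r^2$ ordered pairs $(A,B)$ of distinct parts are *regular*. This means that the arc density from $X\subseteq A$ to $Y\subseteq B$ is within $\varepsilon$ of that from $A$ to $B$, whenever $|X|\ge\varepsilon|A|$ and $|Y|\ge\varepsilon|B|$.

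Apply this to the vote, with $\varepsilon$ small. Write $A\to B$ if $(A,B)$ is regular with density at least $3\varepsilon$. In that case, all but $\varepsilon|A|$ members of $A$ are above at least $\varepsilon|B|$ members of $B$. Also, any $\varepsilon|A|$ members of $A$ are together above all but $\varepsilon|B|$ members of $B$. By transitivity, a walk of length at least two from $A$ to $B$ forces density at least $(1-\varepsilon)^2$ from $A$ to $B$.

In particular there are no cycles, and the transitive closure of $\to$ is a template $R$, with masses given by the part sizes. With $O(\varepsilon m^2)$ exceptions, pairs in equal or incomparable parts are incomparable, pairs across a cover follow $R$ or are incomparable, and all other pairs follow $R$. The votes with a given partition and template thus have total weight at most $e^{(Q_R(x)+o_\varepsilon(1))m^2}$. There are $e^{O(m)}$ partitions and templates. Lemma 4 and the equality case of (2) give
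$$\ln Z_m=(F+o(1))m^2.$$

Fix $\eta>0$. By Lemma 4, except with probability $e^{-cm^2}$, the vote violates some layering $\ell$ into $\{1,\dots,k+1\}$ on at most $\eta m^2$ pairs, and the layer sizes are within $\eta m$ of $my$ for some $y\in\mathcal O$. By (2), such votes have total weight at most $e^{(F+o_\eta(1))m^2}\tau^{\mathrm{inv}(\ell)}$ for each $\ell$. So we may assume $\mathrm{inv}(\ell)\le o_\eta(1)m^2$.

If the union of the first $j$ layers has $t$ members outside the initial interval of the same size, then $\mathrm{inv}(\ell)\ge t^2$. We can therefore replace $\ell$ by the nondecreasing map with the same layer sizes, and still have only $o_\eta(1)m^2$ violations. Its layers form a global frame.

Take $\eta$ much smaller than $\delta$. A failure of (M1) or (M2) with $l\ne j+1$ would give $\delta^2m^2$ violations, which is impossible. A failure with $l=j+1$ excludes one of the two allowed states on $\delta^2m^2$ pairs. There are at most $4^m$ choices of $X,Y$, so these votes have total weight at most $e^{(F-\alpha\delta^2+o_\eta(1))m^2}$. This proves the second claim.

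For the first claim, let $P$ be an order on $m-1$ alternatives, and let $g(P)$ be the total weight of the rows that add a new last alternative. Any two such rows, for $m$ and $m+1$, can be combined into a partial order. We order $m$ and $m+1$ if some member of $P$ lies between them, and otherwise leave them incomparable. The two directions cannot both be forced, since that would give a cycle in $P$. By Cauchy–Schwarz,
$$Z_{m+1}\ge\min(\varphi,q)\sum_Pw(P)g(P)^2\ge\min(\varphi,q)\,Z_m^2/Z_{m-1}.$$
So $r_m=\ln(Z_m/Z_{m-1})$ satisfies $r_{m+1}\ge r_m-C$. With $t=\lceil\eta m\rceil$,
$$r_m\ge\frac{\ln Z_m-\ln Z_{m-t}}{t}-Ct=\big(\lambda-O(\eta)-o(1)\big)m.$$
As $\eta$ is arbitrary, the claim follows. □

For $b\ge g+2$, the *pattern* $(g,b)$ restricts the row of $v$ as follows. A member of $L_l$ is above $v$ if $l<g$, incomparable with $v$ if $g<l<b$, and below $v$ if $l>b$. Members of $L_g$ are above or incomparable, and members of $L_b$ are below or incomparable. Put
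$$f_{g,b}(y)=\alpha(y_g+y_b)-\beta\sum_{g<l<b}y_l.$$
Rows that follow this pattern with at most $\eta\nu$ exceptions, and have no defects outside the frame, have total weight at most $e^{(f_{g,b}+o_\eta(1)+O(\delta))\nu}$. *Type $j$* is the pattern $(j-1,j+1)$, for which $f_{g,b}=f_j$.

**Lemma 6** *For every small $\zeta>0$ there are $\delta\in(0,\zeta)$ and $c>0$ such that the following holds for every frame of accuracy $\delta$ and large scale $\nu$. Outside an event of probability $e^{-c\nu}$, every $\delta$-mixed vote admits a map $\ell$ on the active alternatives such that:*

*(i) the row of $v$ has type $\ell(v)$ with at most $\zeta\nu$ exceptions, and $f_{\ell(v)}(y)\ge\lambda-\zeta$;*

*(ii) at most $\zeta\nu$ alternatives follow $v$ while lying in an interval $L_l$ with $l<\ell(v)$, or precede $v$ while lying in one with $l>\ell(v)$;*

*(iii) the vote restricted to the active alternatives is layered by $\ell$.*

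**Proof:** Choose $\delta\ll\xi\ll\zeta$. For $r\in\{1,2\}$, we have $Z_{m-r}/Z_m\le e^{-(r\lambda-o(1))\nu}$. This follows from Lemma 5 for global frames, and is trivial for local ones. By (3), we may discard any event on which the rows of $r$ active alternatives have total weight at most $e^{(r\lambda-c)\nu}$. The union bound over the alternatives costs only a polynomial factor.

*Part (i).* Let $g$ be the last index such that at least $\delta\nu$ members of $L_g$ are above $v$. Let $b$ be the first index such that at least $\delta\nu$ members of $L_b$ are below $v$. In a local frame both exist, by the bound on defect lengths. In a global frame, put $g=-1$ or $b=k+3$ if there is no such index.

Transitivity and (M2) give $b\ge g+2$. By (M1), for each $l<g$, all but $\delta\nu+1$ members of $L_l$ are above $v$, and symmetrically for $l>b$. So the row follows $(g,b)$ with $O(\delta\nu)$ exceptions. We may therefore assume $f_{g,b}(y)\ge\lambda-o_\delta(1)$. In a local frame, $f_{g,b}=-\beta(b-g-2)$, so $b=g+2$ and (i) follows.

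For a global frame, suppose first that $f_{g,b}(y)\ge\lambda$. Add to the chain an element of mass zero that is covered by $g$, covers $b$, and is incomparable with the indices between them. Apply (4) to this element. By Lemma 4, at most one index strictly between $g$ and $b$ lies in the support of $y$. Since $f_{g,b}>0$, we have $y_g>0$ or $y_b>0$. By symmetry, say $y_g>0$. The support is an interval, so either $b=g+2$, or $y$ vanishes from $g+2$ on. In both cases the pattern agrees with type $g+1$ on the support.

The set $\mathcal O$ is compact, and there are finitely many patterns. Hence, for small $\delta$, the weaker assumption $f_{g,b}\ge\lambda-o_\delta(1)$ gives a type $j$ with $f_j\ge\lambda-\xi$ that agrees with $(g,b)$ outside indices of total mass $\xi$. This proves (i), with only $O(\xi\nu)$ exceptions.

*Part (ii).* For each alternative counted in (ii), the weight of the allowed states drops from $1+q$ to $\varphi+q$, or from $1$ to $\varphi$. The rows violating (ii) thus have total weight at most $e^{(\lambda+o_\xi(1))\nu}\tau^{\zeta\nu}$, and we discard them.

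*Part (iii).* Let $v,v'$ have types $j\le j'$. In each case of a violation, we find an interval $L_l$ with $y_l\ge c_0$ on which transitivity excludes a pair of states allowed by the two types. Here $c_0>0$ does not depend on $\zeta$. Each member of $L_l$ then reduces our bound on the two rows by a factor of at most $1-q^2/(1+q)^2$. Their total weight is at most $e^{(2\lambda-c_1+o_\zeta(1))\nu}$, with $c_1>0$ independent of $\zeta$, so we can discard them.

Every type $j$ in use has $\max(y_{j-1},y_{j+1})\ge c_0$. In a global frame, this follows from $f_j\ge\lambda/2$. There are two cases.

- Suppose $v'\succ v$. By symmetry, this includes all comparable pairs of equal type. For $z\in L_{j-1}$, the types allow $z\succ v'$ together with $z\not\succ v$. For $z\in L_{j+1}$, they allow $v\succ z$ together with $v'\not\succ z$. Transitivity excludes both, and one of these two intervals is large.
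- Suppose $j'\ge j+2$ and $v\not\succ v'$. For $z\in L_{j+1}$, the types allow $v\succ z\succ v'$, which is excluded. It remains to bound $y_{j+1}$ in a global frame. There are indices $l\le j+1\le l'$ with $y_l,y_{l'}\ge c_0$. Either $j+1$ is one of them, or it lies strictly inside the support, where every mass is at least $\min_{1\le i\le k}u_i$. We may assume that $c_0$ is no larger than this minimum. □

**Proof of Theorem 2(b):** Combine Lemmas 5 and 6. There are polynomially many choices of intervals, and we fix one $y$ for each. Every type in use has $f_j>0$, so it lies in $\{0,\dots,k+2\}$. If $q$ is not exceptional and $\zeta$ is small, Lemma 3(c) leaves only the types $1,\dots,k$. By (ii), all of them occur, and the first $\lfloor u_1m/2\rfloor$ alternatives have type $1$. □

## 7 The Exceptional Values

At an exceptional value, the optimal shapes form a segment, and the layer boundaries sweep across all positions. We use an error bound of Luo and Sturm [11]: if a quadratic function $g$ has a nonempty zero set $\mathcal Z$ in a polytope, then $|g(x)|\ge c\,\mathrm{dist}(x,\mathcal Z)^2$ throughout the polytope.

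**Proof of Theorem 1(c):** Let $\Phi=e^{Fm^2+\beta m/2}$. Apply the error bound to $F-Q$ on the shapes supported in $\{0,\dots,k+2\}$. Its zero set is a finite union of segments and points. Hence $\sum_ae^{Q(a)-Fm^2}=O(m)$, where $a$ ranges over the possible vectors of layer sizes.

For fixed $a$, the sum of $\tau^{\mathrm{inv}(\ell)/2}$ is a Gaussian multinomial coefficient. It is at most $\prod_{r\ge1}(1-\tau^{r/2})^{-(k+3)}$, a constant. By (2),
$$\sum_\ell w(\ell)\,(1+\mathrm{inv}(\ell))^2=O(m\Phi).\tag{6}$$
With Theorem 2(b), this gives $Z_m=O(m\Phi)$.

For $y\in\mathcal O$, round down the partial sums of $my$ to obtain layer sizes $a$. The difference $a-my$ is bounded, has sum zero, and is supported where $f_j(y)=\lambda$. So $Q(a)=Fm^2-O(1)$, and the nondecreasing layering with these sizes has weight $\Omega(\Phi)$.

As $y$ moves from $u'$ to $u$, the sum $y_1+\dots+y_j$ moves from $u_1+\dots+u_{j-1}$ to $u_1+\dots+u_j$. For every $i$, we can therefore place a layer boundary between $i$ and $i+1$. At least a fraction $1/(1+q)$ of that layering's weight has $i\succ i+1$. Thus $\gamma=\Omega(1/m)$, and Proposition 1 gives the upper bound.

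The middle third of $\mathcal O$ gives $\Omega(m)$ different size vectors, each with $k+1$ layers of linear size. For each of them, a fraction $1-o(1)$ of the weight lies on votes in which every alternative outside the first layer is below some member of the previous layer. Such a vote determines its layering. Hence $Z_m=\Theta(m\Phi)$.

Let $B$ count the pairs $\{2j-1,2j\}$ compared in one vote. A layering has at most $\mathrm{inv}(\ell)$ descents, and at most $k+2$ ascents between consecutive descents. So a vote layered by $\ell$ has $B\le(k+3)(1+\mathrm{inv}(\ell))$. By (6) and Theorem 2(b), $\mathbb E[B^2]=O(1)$.

Let $p_j$ be the probability that the $j$th pair is compared, and $p_{jl}$ the probability that the $j$th and $l$th pairs both are, with $p_{jj}=p_j$. At least $m/5$ pairs have $p_j\le C/m$. Let $X'$ count those among them that are compared in none of $n\le\varepsilon m\ln m$ votes. For small $\varepsilon$, we have $\mathbb E[X']\ge m^{3/4}/5$. The covariance of two of the indicators in $X'$ is
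$$(1-p_j-p_l+p_{jl})^n-(1-p_j)^n(1-p_l)^n\le np_{jl}.$$
Hence $\mathrm{Var}[X']\le n\,\mathbb E[B^2]=O(m\log m)$, and $X'\to\infty$ in probability. Proposition 2 gives the lower bound. □

## 8 Votes at the Threshold

It remains to prove Lemma 2 for $q=q^*$. Here deleting a bounded number of alternatives gains nothing by itself. We show that the vote must be exactly layered near $z$, and then delete a whole layer.

Write $H=H(\Delta,z,\omega)$, and fix a multiple $J$ of $4$ with $J\ge12/\kappa$. A set is *$\varepsilon$-full* if it is sparse, lies in some $I(v)$, and has size at least $\omega-\varepsilon\Delta$.

**Claim 1** *For every $\varepsilon>0$ there is $\varepsilon_1>0$ such that, for large $\Delta$ and outside an event of probability $e^{-\Delta}$, the event $H$ implies the following. Let $M$ be $\varepsilon_1$-full and within distance $\Delta^3/2$ of $z$, and let $X$ be any set. Then all but $\varepsilon\Delta$ members $v$ of $M$ have disjoint $\varepsilon$-full sets $S,S'\subseteq I(v)\setminus M$ such that:*

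*(T1) no member of $S$ is below $v$, and no member of $S'$ is above $v$;*

*(T2) with at most $\varepsilon\Delta$ exceptions, members of $S$ precede $v$, members of $S'$ follow $v$, and the defects of $v$ end in $M\cup S\cup S'$;*

*(T3) for each $Y\in\{S,\,S',\,X\cap S,\,X\cap S'\}$, the number of members of $Y$ comparable with $v$ is within $\varepsilon\Delta$ of $|Y|/(1+q)$.*

**Proof:** Suppose that more than $\varepsilon\Delta$ members fail. Choose a set $T$ of $s$ failing members, each comparable with at most $\Delta^{2/3}$ members of $M$. Only the part of $X$ within distance $3\Delta$ of $M$ matters. So there are at most $e^{C\Delta}$ choices of $M,X,T$, with $C$ independent of $s$.

We bound the row of $v\in T$ as in Section 4. Its part on $I(v)\setminus M$ lies in one of $e^{o(\Delta)}$ boxes, whose sets satisfy (T1) and have size at most $\omega$. A box with $e$ exceptions to (T2) has weight at most $(1+q)^{|S|+|S'|}\rho^e$. By Hoeffding's inequality, the rows of a box that violate (T3) have weight at most $(1+q)^{2\omega}e^{-c\Delta}$.

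Whether $v$ fails through the sizes of $S,S'$, through (T2) or through (T3), its rows therefore have total weight at most
$$q^{\omega-\varepsilon_1\Delta}(1+q)^{2\omega}e^{-c\Delta+o(\Delta)}=e^{(\beta\varepsilon_1-c+o(1))\Delta},$$
where $c>0$ does not depend on $\varepsilon_1$ or $s$. Choose $\varepsilon_1$ small and then $s$ large, and apply (3). □

**Claim 2** *For every $\delta>0$ there is $\varepsilon_0>0$ such that, for large $\Delta$ and outside an event of probability $O(e^{-\Delta})$, the event $H$ implies the following. For every $\varepsilon_0$-full $M$ within distance $\Delta^3/3$ of $z$, the vote is $\delta$-mixed on a local frame of scale $\omega$ with $|L_0\triangle M|\le\delta\omega$.*

**Proof:** We show that, for some $h$, the conclusion with $\varepsilon_0=1/h$ and $\Delta\ge h$ follows deterministically from $H$ and the conclusions of Claim 1 for $\varepsilon=1,\frac12,\dots,\frac1h$. Otherwise there is a sequence of counterexamples with $h\to\infty$.

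Along this sequence, call a set *full* if it is $o(1)$-full. For every full set under consideration and every $X$, all but $o(\Delta)$ members satisfy (T1)–(T3) with errors $o(\Delta)$. Call these members *typical*. If $X$ has size $O(\Delta)$, is disjoint from the full set, and follows a typical member $v$, then $v$ is above at least $|X|/(1+q)-o(\Delta)$ members of $X$. The symmetric statement holds if $X$ precedes $v$.

First, every full set $M$ differs from an interval in $o(\Delta)$ alternatives. If not, then along a subsequence there is a set $X$ of $\Omega(\Delta)$ non-members with $\Omega(\Delta)$ members on each side. Since $1/(1+q)>1/2$, every typical member preceding $X$ is above every typical member following $X$, through some member of $X$. This contradicts sparseness.

Let $L$ be an interval of length $\omega$ approximating $M$, and let $v\in M\cap L$ be typical. Its set $S$ is full, so it also approximates an interval. By (T2) and disjointness, this interval precedes $L$, up to $o(\Delta)$ alternatives.

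Suppose that the gap between the two intervals has size $\Omega(\Delta)$ along a subsequence. Let $X$ be the gap with $M\cup S\cup S'$ removed, which discards only $o(\Delta)$ alternatives. By (T2), $v$ is below all but $o(\Delta)$ members of $X$. All but $o(\Delta)$ members of $S$ are above $\Omega(\Delta)$ members of $X$, and hence above $v$. This contradicts (T3). So $S$ approximates the interval of length $\omega$ immediately preceding $L$. Likewise, $S'$ approximates the one immediately following $L$.

Repeating this $J+1$ times in each direction gives consecutive intervals $L_{-J},\dots,L_J$ of length $\omega$, each approximating a full set. Given $Y\subseteq L_l$, all but $o(\Delta)$ members $v$ of $L_j$ satisfy the following.

- If $l=j$, then $v$ is comparable with $o(\Delta)$ members of $Y$.
- If $|l-j|=1$, then $v$ is correctly ordered against $|Y|/(1+q)\pm o(\Delta)$ members of $Y$.
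- If $|l-j|\ge2$, then $v$ is correctly ordered against all but $o(\Delta)$ members of $Y$.

Choosing such a $v$ in the set $X$ of Definition 2 verifies (M1) and (M2). The bound on defect lengths holds because $3\Delta\le J\omega/4$. So the sequence does not consist of counterexamples. □

**Proof of Lemma 2 for $q=q^*$:** We discard the exceptional events of Claim 2 and Lemma 6 as we use them. There are only polynomially many relevant frames, so their total probability is at most $e^{-c\Delta}$. Fix a small $\zeta$. Let $\delta$ be given by Lemma 6, and $\varepsilon_0$ by Claim 2.

*Finding a locally largest layer.* Apply Claim 2 and Lemma 6, with much smaller constants, to a largest sparse subset of $I(z)$. By (ii) and (iii), the alternatives of type $0$ form an antichain of size at least $\omega-\varepsilon_0\Delta$. Antichains near $z$ have diameter at most $3\Delta$. Repeatedly pass to a larger antichain within distance $20\Delta$, as long as one exists. We end at an $\varepsilon_0$-full antichain $A$ within distance $O(\Delta^2)$ of $z$.

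Now apply Claim 2 and Lemma 6 to $A$, with the constants $\zeta,\delta,\varepsilon_0$. Let $\Lambda_j$ be the set of active alternatives of type $j$, and let $a_j=|\Lambda_j|$. Each member of $A$ is active and is comparable with at most $\delta\omega$ members of $L_0$. So its type is $-1$, $0$ or $1$. Rows of type $\pm1$ with this property have total weight at most $e^{-(\alpha+\beta-o_\zeta(1))\omega}$, and we discard them. Hence $A\subseteq\Lambda_0$. By the choice of $A$, the size $a=a_0$ is at least $a_{-1}$ and $a_1$.

By (ii), the sets $\Lambda_{-1},\Lambda_0,\Lambda_1$ can differ from $L_{-1},L_0,L_1$ only within distance $\zeta\omega+1$ of the endpoints. So for a given frame there are $e^{O(\zeta\omega)}$ choices for these sets, and each has size at least $\omega/2$. Fix a choice.

*Deleting the layer.* By (iii) and the bound on defect lengths, every alternative outside the three sets is of one of two kinds.

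- It is above all of $\Lambda_0\cup\Lambda_1$, and below no member of $\Lambda_{-1}$.
- It is below all of $\Lambda_{-1}\cup\Lambda_0$, and above no member of $\Lambda_1$.

Let $P$ be the vote with $\Lambda_0$ deleted. The kind of each alternative is determined by $P$. So the rows of $\Lambda_0$ have total weight at most $q^{a(a-1)/2}(1+q)^{a(a_{-1}+a_1)}$.

In $P$, every member of $\Lambda_{-1}$ covers every member of $\Lambda_1$. Removing any subset of these covers leaves a partial order, from which $P$ can be recovered. These orders have total weight at least $w(P)(1+q)^{a_{-1}a_1}$. Therefore $\sum_Pw(P)\le Z_{m-a}(1+q)^{-a_{-1}a_1}$. Using $q=(1+q)^{-2}$, the probability of our choice is at most
$$(1+q)^{a-(a-a_{-1})(a-a_1)}\,\frac{Z_{m-a}}{Z_m}\ \le\ \frac{(1+q)^a}{Z_a}.$$

Finally, we bound $Z_a$ from below. An order may end with a block that lies below everything else. Take this block to be a single alternative, an incomparable pair, or a triple with exactly one relation, which is correct. The resulting families are disjoint, so
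$$Z_a\ge Z_{a-1}+qZ_{a-2}+3q^2Z_{a-3}.$$
At $q=q^*$, we have $(1+q)^{-1}+q(1+q)^{-2}+3q^2(1+q)^{-3}>1.1$. Hence $Z_a\ge c\mu^a$ for some $\mu>1+q$. Each choice thus has probability at most $Ce^{-c\omega}$, with $c$ independent of $\zeta$. For small $\zeta$, the sum over all choices and frames is at most $e^{-c\Delta}$. □

This completes the proofs of Theorems 1 and 2.

## 9 Future Work

Our results concern fixed parameters for which the correct comparison is the most likely state, and we have not optimized the constants. It would be interesting to let $q$ approach $q^*$, or an exceptional value, as $m$ grows. How wide are the windows in which the sample complexity changes? Xia and Conitzer also gave pairwise-independent models for selecting one winner or a set of winners. What happens to these models under transitivity?

There is also a modeling question. By Theorem 2, our model produces votes that either have $O(m)$ incomparable pairs in expectation or collapse into boundedly many layers. Which natural noise models keep the Kemeny extension as their MLE, leave a constant fraction of the pairs incomparable, and still reveal the ranking from logarithmically many votes?
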